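# Clustering With δ and ε Constraints: The Price of Feasibility for k-Means

Claude

*Autonomous unpublished manuscript*

## Abstract

Davidson and Ravi introduced the δ-constraint, which keeps clusters at least δ apart, and the ε-constraint, which gives each point of a non-singleton cluster a neighbor within distance ε in that cluster. They showed that feasibility under either constraint, or both, is decidable in polynomial time. We ask how much k-Means error it costs to satisfy the ε-constraint. For Euclidean data in which every point has some ε-neighbor, the worst-case increase is a factor of exactly $5+2\sqrt2$. When a δ-constraint is already present, the factor becomes $\Theta(n^{2/3})$ for $n$ points. In terms of the dimension it is $\Theta(\tau_d)$, where $\tau_d$ is the kissing number. Nearly the same bounds govern computation. Each constraint alone admits a constant-factor approximation, and the two together admit ratio $O(\min\{n^{2/3},\tau_d\})$. Even for $k=2$, it is NP-hard to achieve $n^{2/3-\eta}$ in dimension $O(\log n)$ for any $\eta>0$, or a certain constant times $\tau_d/\sqrt d$ in any sufficiently large fixed dimension $d$.

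**Keywords:** k-Means clustering, constraints, approximation, kissing number.

## 1 Introduction and Motivation

Davidson and Ravi [4] proposed the δ and ε constraints as ways to express the spacing between objects and the resolution of a sensor. Their stated goal for the ε-constraint is to minimize quantization error subject to it. Their feasibility algorithms, however, do not consider the error. This leaves a basic question open: given a good clustering, how much worse must it become when every point is required to have a nearby companion?

Earlier work is of three kinds. The first treats feasibility [4, 5], or solves small instances exactly by constraint programming [3]. The second gives general approximation schemes for constrained k-Means with fixed $k$ [2, 6]. These need a subroutine that assigns points optimally to given centers under the constraint. The third, and the closest, requires each cluster to be connected in a graph unrelated to the distances. Gupta, Pancholi and Sabharwal [9] proved logarithmic hardness for that problem, and Eube et al. [8] proved $n^{1-\eta}$ hardness for its k-median version with two disjoint clusters. The ε-constraint forbids only isolated vertices, and its graph comes from the geometry, so those results do not apply. We know of no earlier approximation guarantee for it.

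We make the following contributions. The first two assume that every point has an ε-neighbor somewhere in the data.

- Any clustering can be repaired in polynomial time to satisfy the ε-constraint, with no extra clusters and at most $5+2\sqrt2\approx7.83$ times the error. No smaller constant works in all dimensions.

- If the repair must preserve a δ-constraint, the worst-case factor is $\Theta(n^{2/3})$ in terms of the number of points and $\Theta(\tau_d)$ in terms of the dimension. Here $\tau_d=2^{\Theta(d)}$ is the largest number of unit vectors in $\mathbb R^d$ with pairwise angles at least $60^\circ$.

- Unless P = NP, the resulting algorithm for both constraints has the best possible exponent of $n$. In large fixed dimension its ratio is within $O(\sqrt d)$ of the best possible.

Thus a combination whose feasibility problem is easy can be very hard to optimize, although each of its parts is easy to approximate.

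Section 2 gives definitions and a decomposition used by all the algorithms. Section 3 treats the ε-constraint alone, and Section 4 treats both constraints. Section 5 proves the lower bounds for the combination. Table 1 collects the results.

## 2 Definitions of the Constraints and the Optimization Problem

### 2.1 Notation

Let $S\subset\mathbb Q^d$ be a set of $n$ points. For a nonempty set $C$ with centroid $\mu(C)$, let
$$\operatorname{cost}(C)=\sum_{x\in C}\|x-\mu(C)\|^2=\frac1{|C|}\sum_{\{x,y\}\subseteq C}\|x-y\|^2 .$$
A *$k$-clustering* is a partition of $S$ into at most $k$ clusters. Its cost is the sum of the cluster costs, which is twice the quantization error of [4]. We use two standard facts. For every $c\in\mathbb R^d$,
$$\sum_{x\in C}\|x-c\|^2=\operatorname{cost}(C)+|C|\,\|\mu(C)-c\|^2. \tag{2.1}$$
If the points of $C$ are pairwise at distance at least $r$, then
$$\operatorname{cost}(C)\ge(|C|-1)\,r^2/2. \tag{2.2}$$
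By (2.1), neither deleting points nor splitting a cluster increases the cost.

**(a) δ-Constraint:** Points in different clusters must be at distance at least δ. Join two points when their distance is less than δ, and call the connected components *groups*. The constraint says that no group is split. In the absence of a δ-constraint, each point is its own group.

**(b) ε-Constraint:** Two distinct points are *neighbors* if their distance is at most ε. Each point in a cluster of size at least two must have a neighbor in that cluster.

We write $\mathrm{OPT}$, $\mathrm{OPT}_\delta$, $\mathrm{OPT}_\varepsilon$ and $\mathrm{OPT}_{\delta,\varepsilon}$ for the least cost of a $k$-clustering under the indicated constraints.

A point with no neighbor in $S$ is *isolated*, and it must form a singleton cluster. If it lies in a larger group, the instance is infeasible. Otherwise an algorithm can delete it and decrease $k$ by one. We therefore assume that there are no isolated points. The *price* of the ε-constraint is the supremum of $\mathrm{OPT}_\varepsilon/\mathrm{OPT}$ over such instances. Its price *given* a δ-constraint is the supremum of $\mathrm{OPT}_{\delta,\varepsilon}/\mathrm{OPT}_\delta$.

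If $\delta>\varepsilon$, neighbors lie in the same group, so the δ-constraint implies the ε-constraint. Until Section 5 we may thus assume $\delta\le\varepsilon=1$.

A lower bound on the number of clusters, as allowed in [4], changes nothing provided it is at most the number of groups. Indeed, take a feasible cluster containing several groups, and contract the groups in its neighbor graph. If the graph is disconnected, split off a component. Otherwise split off a leaf of a spanning tree, as in [4]. Both parts are feasible.

Let ρ be the ratio of any polynomial-time constant-factor algorithm for k-Means, such as that of [1]. Replacing each point by the centroid of its group gives, by (2.1), a ρ-approximation under the δ-constraint. This is the usual treatment of must-link constraints.

### 2.2 Blocks

Fix a clustering $P$ that splits no group. Let $c(x)$ be the centroid of the cluster of $x$, and put $a_x=\|x-c(x)\|$. Call $x$ *lonely* if its cluster has at least two points but contains no neighbor of $x$. We form disjoint *blocks* as follows.

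1. Consider the lonely points that have a lonely neighbor. Partition them into stars of the neighbor graph, each with at least two points, using a minimal edge cover. These stars are the *free blocks*.

2. Each remaining lonely point picks a neighbor, which is not lonely. A group containing a picked point is a *hub*.

3. A *follower* is a point outside the hubs that has neighbors in its own cluster, all of which lie in hubs. It picks one of them.

4. A *hub block* consists of a hub and all points that picked a point of it. Its non-lonely points lie in one cluster of $P$, called its *home*.

Points in no block are *settled*. Each lonely point and each follower is a group by itself, since a point in a larger group has a neighbor in that group.

**Lemma 2.1.** *Leave the settled points in place. Move each block, as a whole, either to a cluster of $P$ that it meets or to a new cluster. The result satisfies both constraints.*

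**Proof:** Blocks are unions of groups, and every point of a block has a neighbor in that block. Let $x$ be settled. If $\{x\}$ is a cluster of $P$, it meets no block and remains a singleton. Otherwise $x$ is neither lonely nor a follower, so its cluster contains a neighbor $y$ outside the hubs. Because of $x$, the point $y$ is neither lonely nor a follower. Hence $y$ is settled too. ∎

To bound the new cost, we measure each new cluster from its centroid and each old cluster from its old centroid. By (2.1), this can only overestimate the cost.

## 3 The Price of the ε-Constraint

### 3.1 Overview

In this section there is no δ-constraint, so each hub is a single point and each block is a star. Put
$$\alpha=1+\sqrt2,\qquad \beta=2+1/\sqrt2,\qquad \Gamma=\alpha+2\beta=5+2\sqrt2 .$$
The following lemma bounds the cost of reuniting a block.

**Lemma 3.1.** *Every block $B$ contains a point $x$ with*
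$$\sum_{y\in B}\|y-c(x)\|^2\le\alpha\sum_{y\in B}a_y^2+\beta\operatorname{cost}(B).$$

**Proof:** By (2.1), the average of the left side over $x\in B$ is $\operatorname{cost}(B)+\sum_{x\in B}\|\mu(B)-c(x)\|^2$. Now use
$$\|\mu(B)-c(x)\|^2\le(\|\mu(B)-x\|+a_x)^2\le(1+1/\sqrt2)\|\mu(B)-x\|^2+(1+\sqrt2)a_x^2 .\qquad∎$$

We would be done if the block costs summed to at most twice the cost of $P$. A star costs at most 1 per leaf, while (2.2) supplies only $m-1$ for a cluster of $m$ lonely points. Most of the argument is spent recovering the missing unit.

### 3.2 Credits

Call a cluster of $P$ *bare* if all its points are lonely. Give each point a credit $w_x$ as follows. Every lonely point gets credit 1.

- In a cluster containing a follower, one follower is *unpaid* and gets 0. The other followers get 1. Every remaining non-lonely point gets $2a_x^2$.
- In a cluster with no follower, every non-lonely point gets $a_x^2$.

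Define the *allowance* $A_x=\alpha a_x^2+\beta w_x$.

**Lemma 3.2.** *The allowances in a cluster $C$ sum to at most $\Gamma\operatorname{cost}(C)$ if $C$ is not bare, and to at most $\Gamma\operatorname{cost}(C)+\beta$ if it is bare.*

**Proof:** It suffices to bound the credits by $2\operatorname{cost}(C)$, plus 1 for a bare cluster. Let $I$ be the set of lonely points and followers in $C$. No two of them are neighbors, so (2.2) gives $|I|-1\le2\sum_{x\in I}a_x^2$. This handles bare clusters and clusters with a follower. The case $I=\emptyset$ is immediate.

In the remaining case, $I$ consists of lonely points and $C\setminus I$ contains two neighbors $y,y'$. Applying (2.2) to $I\cup\{y\}$ and to $I\cup\{y'\}$ gives
$$|I|\le2\sum_{x\in I}a_x^2+a_y^2+a_{y'}^2 .$$
Adding the credits of the non-lonely points finishes the proof. ∎

Call a block $B$ *rich* if $\operatorname{cost}(B)\le\sum_{x\in B}w_x-1$. By Lemma 3.1, a rich block can join a cluster that it meets at cost at most
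$$\sum_{x\in B}A_x-\beta. \tag{3.1}$$
A free block with $s$ leaves has cost at most $s$ and credit $s+1$, so it is rich.

**Lemma 3.3.** *Let $B$ be a block with $\ell$ lonely points, and let $A'$ be the total allowance of its other points.*

*(i) As a new cluster, $B$ costs at most $\ell+A'$.*

*(ii) If $B$ is not rich, sending it home costs at most $\beta\ell+A'$.*

**Proof:** Part (i) is clear for a free block. Let $B$ be a hub block with hub $u$, and put $q=c(u)$ and $b=a_u$.

For (i), measure distances from $u$. Each lonely point or paid follower contributes at most 1. An unpaid follower $z$ contributes $\|z-u\|^2\le2a_z^2+2b^2\le A_z+A_u$.

For (ii), first suppose $b^2\le2/5$. Then each lonely point pays at most $(1+b)^2<2.67<\beta$, and every other point pays $a_x^2\le A_x$.

Now suppose $b^2>2/5$. Let $s=|B|-1$. Put $r=2$ if $B$ contains an unpaid follower, and $r=1$ otherwise. Then $s\ge r$ and $w_u\ge rb^2$, and exactly $s-r+1$ leaves have credit 1. With $X=\sum_{x\in B}(x-u)$, identity (2.1) gives
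$$\operatorname{cost}(B)\le s-\frac{\|X\|^2}{s+1}.$$
As $B$ is not rich, its cost exceeds $s-r+rb^2$. Hence $\|X\|^2<r(s+1)(1-b^2)$. The arithmetic–geometric mean inequality then yields $2b\|X\|\le rb^2+(s+1)(1-b^2)$. Therefore
$$\sum_{x\in B}\|x-q\|^2\le s+2b\|X\|+(s+1)b^2\le2s+1+rb^2 .$$
On the other hand, $\beta\ell+A'\ge\beta(s-r+1)+(\alpha+r\beta)b^2$. This lower bound exceeds the preceding upper bound by
$$(\beta-2)s-1-\beta(r-1)+\bigl(\alpha+r(\beta-1)\bigr)b^2 .$$
The expression increases with $s$ and $b^2$. At $s=r$ and $b^2=2/5$ it is greater than 1 for $r=1$, and equals $1.3\sqrt2-1.8>0$ for $r=2$. ∎

### 3.3 The Repair Algorithm

Each bare cluster overspends by β, and each rich block can save β. We match the two, and dissolve the bare clusters that cause the matching to fail. This uses the deficiency form of Hall's theorem.

For a set $D$ of bare clusters, let $N(D)$ be the set of rich blocks that meet some member of $D$. The algorithm is shown in Figure 1. Step 2 can be done with one maximum bipartite matching computation.

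> 1. Form the blocks and credits, and identify the rich blocks.
> 2. Find a set $D$ of bare clusters maximizing $|D|-|N(D)|$. Let $D_0\subseteq D$ consist of the members that meet no rich block.
> 3. *Promote* every block in $N(D)$. For each $C\in D_0$, also promote one block that meets $C$. Make each promoted block a new cluster.
> 4. Send every other rich block to the cluster given by Lemma 3.1.
> 5. Send all remaining blocks home.

**Figure 1:** Algorithm for enforcing the ε-constraint.

The output is feasible by Lemma 2.1. Comparing $D$ with $D_0$ shows that $|D|-|N(D)|\ge|D_0|$, so at most $|D|$ blocks are promoted. The clusters in $D$ become empty: they contain no settled point, are nobody's home, and meet no unpromoted rich block. Hence the number of clusters does not increase.

Suppose there are $p$ bare clusters outside $D$. Adding all of them to $D$ cannot increase $|D|-|N(D)|$. So at least $p$ rich blocks lie outside $N(D)$, and none of these is promoted.

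We now charge the new cost to the points, using (3.1) and Lemma 3.3. A lonely point is charged 1 in a promoted block, and β in an unpromoted block that is not rich. Every other point is charged $A_x$. There is a rebate of β for each unpromoted rich block.

Every point is charged at most its allowance, and the rebates total at least $p\beta$. By Lemma 3.2, the clusters outside $D$ are therefore charged at most Γ times their cost, after rebates.

A cluster $C\in D$ has $m\ge2$ points. Each is charged at most β, and at least one lies in a promoted block. By (2.2), the charge to $C$ is at most
$$1+\beta(m-1)\le(1+\beta)(m-1)\le(6+\sqrt2)\operatorname{cost}(C)\le\Gamma\operatorname{cost}(C).$$
We have proved the following.

**Theorem 3.1.** *Suppose $S$ has no isolated point. Any $k$-clustering can be converted in polynomial time into one that satisfies the ε-constraint and has at most $5+2\sqrt2$ times the cost. Consequently, k-Means under the ε-constraint has a $(5+2\sqrt2)\rho$-approximation algorithm.*

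### 3.4 Tightness

**Theorem 3.2.** *The price of the ε-constraint, taken over all dimensions and all $k$, is exactly $5+2\sqrt2$.*

**Proof:** Fix a rational $a>1/\sqrt2$ and integers $d>s\ge2$, and put $L=1+a$. For each $s$-subset $U$ of the $d$ coordinates, create a star with center $u_U=L\mathbf 1_U$ and leaves $u_U-e_i$ for $i\in U$. There are $M=\binom ds$ stars. Let $k=\binom d{s-1}$.

Take as cluster centers the points $L\mathbf 1_J$ with $|J|=s-1$. Each leaf is at distance $a$ from one of them, and each $u_U$ is at distance $L$ from one. Thus
$$\mathrm{OPT}\le M(sa^2+L^2).$$

Points of different stars differ by at least $a$ in two coordinates, so they are not neighbors. Leaves of the same star are $\sqrt2$ apart. Hence the only neighbor of a leaf is the center of its star. In a feasible clustering, at most $k$ stars contain a singleton cluster, and every other star lies within one cluster.

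Discard all points except the leaves of these intact stars. The leaves of star $U$ have cost $s-1$ and centroid $(L-1/s)\mathbf 1_U$. These centroids are pairwise at squared distance at least $2(L-1/s)^2$. By (2.1) and (2.2), a cluster containing $m\ge1$ intact stars costs at least $m(s-1)+s(m-1)(L-1/s)^2$. Summing over the clusters gives
$$\mathrm{OPT}_\varepsilon\ge(M-2k)\bigl(s-1+s(L-1/s)^2\bigr).$$
Let $d\to\infty$, so that $k/M\to0$. Then let $s\to\infty$. The ratio of the two bounds tends to $(1+(1+a)^2)/a^2$, which tends to $5+2\sqrt2$ as $a\to1/\sqrt2$. Theorem 3.1 gives the matching upper bound. ∎

## 4 Optimization Under the Combination of δ and ε Constraints

### 4.1 Overview

With a δ-constraint, a hub may be a long chain of points, and Section 3 no longer applies. Let $P$ satisfy the δ-constraint, and let it have cost Φ and $\ell$ lonely points. If $\ell=0$, then $P$ is already feasible. Otherwise (2.2) shows that a cluster with $j\ge1$ lonely points costs at least $\max\{1/2,(j-1)/2\}$. So
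$$\Phi\ge1/2\qquad\text{and}\qquad\ell\le\min\{n,4\Phi\}. \tag{4.1}$$

To *merge* a block $B$ is to send it to the cluster of its point $x$ with the least $a_x$. Each $y\in B$ then pays at most $(\operatorname{diam}B+a_y)^2$. We describe two repairs, both feasible by Lemma 2.1. Neither creates a new cluster.

### 4.2 A Bound in Terms of the Dimension

Merge the free blocks, and send every hub block home. A point $y$ of a free block pays at most $8+2a_y^2$. A lonely point that picked $u$ pays at most $2+2a_u^2$. All other points pay what they paid before.

The lonely points that picked $u$ are within distance 1 of $u$, and are pairwise more than 1 apart by Step 1 of Section 2.2. Any two therefore subtend an angle greater than $60^\circ$ at $u$. So there are at most $\tau_d$ of them, and the total cost is at most
$$2\Phi+8\ell+2\tau_d\Phi\le(2\tau_d+34)\Phi .$$

### 4.3 A Bound in Terms of the Number of Points

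We first show that a group of diameter $g$ costs at least $(g/4)^3$. Project it onto the line through a diametral pair. The projections span an interval of length $g$, with gaps less than 1. Its first and last quarters thus each contain at least $g/4$ projected points. Any center is at distance at least $g/4$ from all the points in one of these quarters, which proves the claim.

It follows from (4.1) that every block has diameter at most $4\Phi^{1/3}+2\le7\Phi^{1/3}$. We treat blocks in two ways.

- If a hub block $B$ has a non-lonely point $y$ with $a_y\le\operatorname{diam}B$, send it home. Each lonely point of $B$ then pays at most $4(\operatorname{diam}B)^2$, and the other points pay what they paid before.
- Merge every other block $B$. A non-lonely point $y$ of $B$ pays at most $4a_y^2$, and a lonely one pays at most $2(\operatorname{diam}B)^2+2a_y^2$.

The total is at most $4\Phi+196\,\Phi^{2/3}\ell$. By (4.1), $\ell\le n^{2/3}(4\Phi)^{1/3}$, so the total is $O(n^{2/3})\Phi$. Taking the cheaper of the two repairs, we obtain the following.

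**Theorem 4.1.** *Suppose $S\subset\mathbb Q^d$ has no isolated point. Any $k$-clustering satisfying the δ-constraint can be converted in polynomial time into one satisfying both constraints, with cost larger by a factor $O(\min\{n^{2/3},\tau_d\})$. Consequently, k-Means under both constraints has an approximation algorithm with this ratio, for all $k$.*

## 5 Lower Bounds for the Combination

### 5.1 The Construction

We reduce from the following problem.

**Set Splitting**

*Instance:* Nonempty sets $E_1,\dots,E_M$, each of size at most three, whose union is $\{1,\dots,m\}$.

*Question:* Can the elements be given two colors so that no set is monochromatic?

Let ν be the least number of monochromatic sets over all colorings. There is a constant $\gamma>0$ for which it is NP-hard to distinguish $\nu=0$ from $\nu\ge\gamma M$ [10].

Each element will become a long group that passes through two distant regions. Each set will become many points in both regions, whose only neighbors belong to the elements of that set. Laying points along grid paths follows the NP-completeness proof for must-link and ε constraints in [4].

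Set $\delta=2$. The parameters are integers $\varepsilon\ge3$ and $R\ge2$, an even integer $\lambda\ge\varepsilon RM$, and a nonempty *code* $Z\subset\mathbb Q^{d-3}$ of $t$ vectors satisfying
$$4\le\|z\|^2\le\varepsilon^2-4,\qquad\|z-z'\|>\varepsilon\quad(z\ne z'). \tag{5.1}$$
If all sets have size one, we need only $2\le\|z\|\le\varepsilon$ in place of the first condition.

We first work in $\mathbb R^3$. Call the second coordinate $y$ and the third the *height*. Put $y_j=\lambda+2\varepsilon R(j-1)$ and $(h_0,h_1,h_2)=(0,2,-2)$.

1. The *sites* of $E_j$ are the points $(2\varepsilon p,\ y_j+2\varepsilon q,\ 0)$ for integers $0\le p,q<R$.

2. Number the elements of $E_j$ by $r=0,1,\dots$. If element $i$ has number $r$, it receives a *mesh* and a *connector*. The mesh is the union of the segments joining adjacent sites of $E_j$, translated to height $h_r$. The connector is the path
$$(0,\,y_j+2r,\,h_r)\to(-2i,\,y_j+2r,\,h_r)\to(-2i,\,y_j+2r,\,2\varepsilon).$$

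3. Element $i$ also receives the *trunk* $\{(-2i,y,2\varepsilon):|y|\le\lambda+2\varepsilon RM\}$.

4. Add the mirror images of all sites, meshes and connectors in the plane $y=0$.

The *wire* of $i$ is the union of its trunk, meshes and connectors. The data set consists of the integer points of the wires, padded with zeros, together with a *satellite* $(\sigma,z)$ for every site σ and every $z\in Z$.

Each wire is connected, and distinct wires are disjoint. To see the latter, note that distinct meshes differ in height or in $y$-range, and distinct connectors lie in distinct planes $y=\text{const}$. A connector meets the half-space containing the meshes only on its own mesh, and reaches the height of the trunks only on its own trunk.

The wires are unions of edges of the grid $2\mathbb Z^3$, so they are at distance at least 2 from each other. Satellites are at distance at least 2 from the wires, and more than ε from each other. Hence the groups are exactly the wires and the individual satellites.

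A satellite of $E_j$ has a neighbor on the wire of each element of $E_j$, since $h_r^2+\|z\|^2\le\varepsilon^2$. It has no neighbor on any other wire. Indeed, the trunks have height $2\varepsilon$, and the meshes and connectors of other sets differ from it by at least $2\varepsilon$ in $y$. Also, no point is isolated.

**Lemma 5.1.** *Let $k=2$. The instance has $O(M(\varepsilon R^2+\lambda))$ wire points and $2MR^2t$ satellites. With an absolute implied constant,*
$$\mathrm{OPT}_\delta=O\bigl(M(\varepsilon R^2+\lambda)\lambda^2+M^3\varepsilon^2R^4t\bigr). \tag{5.2}$$
*If $\nu=0$, the same bound holds for $\mathrm{OPT}_{\delta,\varepsilon}$. In all cases,*
$$\mathrm{OPT}_{\delta,\varepsilon}\ge\nu\,(R^2t-1)\,\lambda^2. \tag{5.3}$$

**Proof:** There are $O(M)$ meshes with $O(\varepsilon R^2)$ points each, and $O(M)$ connectors and trunks with $O(\lambda)$ points each. This gives the count.

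Given a coloring by $+$ and $-$, assign the wires to two clusters by color, and the satellites by the sign of $y$. This splits no group. If no set is monochromatic, it also satisfies the ε-constraint. Use the centers $(0,\pm\lambda,0,\dots,0)$. Each wire point is within $O(\lambda)$ of its center, and each satellite is within $O(\varepsilon RM)$. This proves (5.2).

For (5.3), take any feasible 2-clustering. If all its centroids have $y\ge0$, or all have $y\le0$, then the $MR^2t$ satellites on the other side each pay at least $\lambda^2$.

Otherwise the two centroids lie on opposite sides of $y=0$. Color each element by the side of the centroid serving its wire. At least ν sets are monochromatic. Consider one of them, and its $R^2t$ satellites on the side opposite to its color. Each is either a singleton cluster or shares the cluster of these wires. At most one is a singleton, and each of the others pays at least $\lambda^2$. ∎

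### 5.2 Hardness in Terms of the Number of Points

**Theorem 5.1.** *For every $\eta>0$, it is NP-hard to approximate k-Means under both constraints within a factor $n^{2/3-\eta}$. This holds even for $k=2$ and $d=O(\log n)$.*

**Proof:** Assume $\eta<2/3$ and fix an integer $p>4/(3\eta)$. Take $\varepsilon=4$, $R=2$, $\lambda=8M^p$ and $t=\lambda^3$.

Let $d'$ be the least perfect square that is at least $162\ln t$, and put $d=d'+3$. By Hoeffding's inequality, a Hamming ball of radius $4d'/9$ contains at most a fraction $e^{-d'/162}\le1/t$ of the cube $\{\pm3/\sqrt{d'}\}^{d'}$. A greedy search therefore finds, in time polynomial in $t$, a set of $t$ vectors that pairwise differ in more than $4d'/9$ coordinates. They have norm 3 and mutual distances greater than 4, so (5.1) holds.

We have $n=\Theta(M\lambda^3)$. By Lemma 5.1, the optimum is $O(M^3\lambda^3)$ if $\nu=0$, and at least $\lambda^5$ otherwise. The gap is $\Omega(\lambda^2/M^3)$. Since $\lambda^{3\eta}\ge M^4$, it exceeds $n^{2/3-\eta}=O(M^{2/3}\lambda^{2-3\eta})$ for large $M$. ∎

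### 5.3 Hardness in Fixed Dimension

We need a code nearly as large as a kissing configuration. We obtain it by the familiar device of keeping the part of a spherical code in a small window and projecting.

**Lemma 5.2.** *There are constants $c_0>0$ and $d_0\ge49$ such that the following holds for $d\ge d_0$ and $\varepsilon=\lceil\sqrt d\rceil$. Some set $Z\subset\mathbb Q^{d-3}$ of at least $c_0\tau_d$ vectors satisfies (5.1) and has $\|z\|^2\ge\varepsilon^2-24$ for all $z\in Z$.*

**Proof:** Take $\tau_d$ vectors of squared norm $\varepsilon^2+4$ whose mutual squared distances are at least $\varepsilon^2+4$. Apply a uniformly random rotation. As $d\to\infty$, the first three coordinates of each vector converge in distribution to independent standard normal variables. For large $d$, all three therefore lie in $[2,3]$ with probability at least some $c_0>0$.

Fix a rotation for which at least $c_0\tau_d$ vectors have this property. Keep those vectors and delete their first three coordinates. The squared norms now lie in $[\varepsilon^2-23,\ \varepsilon^2-8]$, and the squared distances are at least $\varepsilon^2+1$. A small perturbation makes the vectors rational. ∎

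**Theorem 5.2.** *There is an absolute constant $c>0$ such that, for every fixed $d\ge d_0$, it is NP-hard to approximate k-Means under both constraints in $\mathbb R^d$ within a factor $c\,\tau_d/\sqrt d$. This holds even for $k=2$.*

**Proof:** Use ε and $Z$ from Lemma 5.2. For fixed $d$, these are constants of the reduction. Put $R=2Mt$ and $\lambda=\varepsilon R^2$. Since $M^2t\le\lambda$, the bound (5.2) is $O(M\lambda^3)$, and it bounds the optimum when $\nu=0$. When $\nu\ge\gamma M$, inequality (5.3) shows that the optimum is at least
$$\gamma MR^2t\lambda^2/2=\gamma Mt\lambda^3/(2\varepsilon).$$
The gap is $\Omega(t/\varepsilon)=\Omega(\tau_d/\sqrt d)$, with an absolute implied constant. ∎

Both hardness theorems extend to any fixed $k>2$ by adding $k-2$ distant isolated points.

### 5.4 The Price Given a δ-Constraint

**Theorem 5.3.** *Given a δ-constraint, the price of the ε-constraint is $\Theta(n^{2/3})$ over instances with at most $n$ points. It is $\Theta(\tau_d)$ over instances in $\mathbb R^d$.*

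**Proof:** The upper bounds follow from Theorem 4.1. For the lower bounds, use the single set $E_1=\{1\}$, so that $M=\nu=1$.

For the first bound, take any even $\lambda\ge8$, and choose $\varepsilon$, $R$, $t$ and $Z$ as in Theorem 5.1. Then $n=\Theta(\lambda^3)$ and $\mathrm{OPT}_\delta=O(\lambda^3)$, while $\mathrm{OPT}_{\delta,\varepsilon}\ge\lambda^5$.

For the second, we may assume $d\ge d_0$, since the price is at least 1. Scale the code of Lemma 5.2 by $3/\lceil\sqrt d\rceil$. Its norms then lie in $[2,3]$ and its distances exceed 3. As the only set has size one, this code can be used with $\varepsilon=3$. Taking $R=2t$ and $\lambda=3R^2$ gives $\mathrm{OPT}_\delta=O(\lambda^3)$ and $\mathrm{OPT}_{\delta,\varepsilon}=\Omega(t\lambda^3)$. ∎

| Constraints | Feasibility [4] | Price of the ε-constraint | Approximation ratio | NP-hard ratio |
|---|---|---|---|---|
| δ | P | – | ρ | – |
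| ε | P | $5+2\sqrt2$ | $(5+2\sqrt2)\rho$ | – |
| δ and ε, in terms of $n$ | P | $\Theta(n^{2/3})$ | $O(n^{2/3})$ | $n^{2/3-\eta}$ |
| δ and ε, fixed $d\ge d_0$ | P | $\Theta(\tau_d)$ | $O(\tau_d)$ | $\Omega(\tau_d/\sqrt d)$ |

**Table 1:** Results for the optimization problems. Prices are over instances without isolated points.

## 6 Conclusion and Future Work

On data without isolated points, the ε-constraint can be enforced after running any k-Means algorithm, at a constant loss whose worst case is exactly $5+2\sqrt2$. A δ-constraint changes this. It can tie distant points into one group, on which many otherwise unrelated points depend. The loss then grows to $\Theta(n^{2/3})$, or to the order of the kissing number. The associated hardness already appears for fixed $k$ and $d$, where unconstrained k-Means can be solved exactly in polynomial time [7].

Three questions remain. We have not closed the factor $\sqrt d$ between Theorems 4.1 and 5.2. The examples of Theorem 3.2 use unbounded dimension, so the exact price on the line and in the plane is not determined here. Finally, an algorithm that optimizes directly under the ε-constraint might achieve a better ratio than repairing an unconstrained solution.
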